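# Learning with side information: optimal PAC bounds to second order

Claude

*Autonomous unpublished manuscript*

**Abstract**

In PAC learning with side information, the oracle labels each training instance and its images under known measure preserving maps, $k$ points in all. For $k=2$ and no overlap, Kuusela and Ocone bounded the failure probability by $e^{-2m\varepsilon}$ times a factor of order $m^{2d}$, where $d$ is the VC dimension. For every $k$ and every class without overlap, we give an algorithm that fails with probability at most $(2+km\varepsilon/d)^{O(d)}(1-k\varepsilon)^m$. A matching lower bound shows that, for $d\ge2$ and $\varepsilon\to0$, the optimal sample size is
$$\frac{\ln(1/\delta)+\Theta\big(d\ln(2+\ln(1/\delta)/d)\big)}{k\varepsilon}.$$
This sharpens the optimal PAC bound even without side information. For overlap $\gamma$, randomized hypotheses attain the optimal exponential term $(1-k\varepsilon+\gamma)^m$, with a factor that depends only on $km\varepsilon$ and $d$.

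*Keywords:* Probably Approximately Correct learning; Side information; Sample complexity; Majority votes; Dependent data

## 1. Introduction

A Probably Approximately Correct (PAC) bound estimates the probability that an algorithm trained on $m$ random examples returns a hypothesis of error greater than $\varepsilon$. It is usually the product of an exponential term and a combinatorial term, the latter reflecting the Vapnik–Chervonenkis (VC) dimension $d$ of the concept class. We study both terms when each example comes with the labels of some of its transforms.

Kuusela and Ocone [11] analyzed this model for one measure preserving map $s$. Their Theorem 3.1 assumes that no error set contains both $x$ and $s(x)$. It bounds the failure probability of a consistent algorithm by
$$2S(\mathscr A,2m^2)\,e^{2(1+\varepsilon)}e^{-2m\varepsilon}, \tag{1.1}$$
where $S(\mathscr A,\cdot)$ is the growth function of the error sets. Their Theorem 3.2 allows a small overlap, at the price of a smaller exponent and a correction term. They left open the treatment of several maps and the improvement of the combinatorial term. That term can be of order $m^{2d}$, so (1.1) becomes vacuous if $\varepsilon\to0$ while $m\varepsilon$ stays fixed, however large.

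Here each example carries $k$ labels, for arbitrary $k$. Without overlap we obtain the exponential term $(1-k\varepsilon)^m$, together with a combinatorial term that is a polynomial of degree $O(d)$ in $km\varepsilon/d$. No such bound holds for all consistent algorithms, so we construct a particular one. Section 2 fixes the model. Section 3 proves this bound and a companion bound with overlap. Section 4 shows that the exponential terms are optimal and that a polynomial of degree $d-1$ is unavoidable. Section 5 treats maps that do not preserve the measure.

Earlier bounds for general classes control one of the two terms at a time. Those of Komlós, Pach and Woeginger [10] and of Shawe-Taylor, Anthony and Biggs [17] capture the exponent $m\varepsilon$, but their combinatorial terms are unbounded at fixed $m\varepsilon$. Hanneke [7], building on Simon [18], removed this defect and obtained the sample size $O((d+\ln(1/\delta))/\varepsilon)$; see also [1,2,12,16]. These results lose a constant factor in the exponent. Montasser [15] and Hanneke and Shaeiri [8] proved the same order for adversarially robust learning. Applied to our model without overlap, their results give $O((d+\ln(1/\delta))/(k\varepsilon))$, again up to a constant factor. Related results for chain-of-thought supervision are in [3,14]. Bounds that are sharp in both terms are known under additional structure, for instance for convex programs [6]. We know of none for general VC classes, even when $k=1$.

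Our algorithm adapts Simon's idea of testing each voter on the errors of the earlier ones. The auxiliary votes use Montasser's leave-one-out analysis of bagging and the suffix averaging of [1]. The additional ingredient is that two small pilot samples confine the final error to two small regions. Almost the whole sample can then be used to test these regions, one after the other, with no loss in the exponent.

## 2. Preliminary definitions

Let $\mathscr C$ be a class of measurable subsets of $X$, of VC dimension at most $d$, where $d\ge1$. To avoid questions of measurability we take $\mathscr C$ countable and fix an enumeration. The unknown target is $T\in\mathscr C$, and $\mathscr A=\{h\Delta T:h\in\mathscr C\}$ is the class of error sets. By Sauer's lemma, for $n\ge d$ the class $\mathscr A$ has at most $(en/d)^d$ traces on any set of at most $n$ points.

Let $s_1=\mathrm{id},s_2,\dots,s_k$ be known measurable maps of $X$ to itself. Until Section 5 they are assumed to preserve the unknown distribution $P$. The *block* of $x$ is $(s_1(x),\dots,s_k(x))$. The learner receives i.i.d. examples $X_1,\dots,X_m$ with law $P$, and the labels that $T$ gives to their blocks. A concept is *consistent* with an example if it agrees with $T$ on the whole block. For a finite tuple $\bar y$ of examples, $h(\bar y)$ denotes the first concept consistent with all of them.

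The error of a set $h$ is $\operatorname{er}(h)=P(h\Delta T)$. A *randomized hypothesis* is a function $g:X\to[0,1]$, read as the probability of predicting 1. Its error is $\operatorname{er}(g)=\int|g-\mathbf 1_T|\,dP$. We write $Pf=\int f\,dP$.

For measurable $B\subset X$ put
$$Z^B(x)=\sum_{j=1}^k\mathbf 1_B(s_j(x)),\qquad B^*=\{Z^B\ge1\},\qquad \omega(B)=\int(Z^B-1)_+\,dP .$$
Thus $B^*$ consists of the examples whose blocks meet $B$. The *overlap* $\omega(B)$ is increasing in $B$, and
$$P(B^*)=kP(B)-\omega(B). \tag{2.1}$$
For $k=2$, $\omega(A)$ is the probability called $p_2$ in [11]. Define
$$\gamma_T=\sup_{A\in\mathscr A}\omega(A),\qquad \bar\gamma=\sup_{T\in\mathscr C}\gamma_T .$$
The hypothesis of (1.1) is $\gamma_T=0$. For $A,A'\in\mathscr A$,
$$\omega(A\cup A')\le\omega(A)+\omega(A')+\omega(A\Delta A')\le3\bar\gamma . \tag{2.2}$$
The first inequality holds because $Z^A+Z^{A'}+Z^{A\Delta A'}=2Z^{A\cup A'}$ and $2z-3\ge z-1$ for $z\ge2$. The second holds because $A\Delta A'$ is the symmetric difference of two concepts.

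Finally, let $\kappa$ be the least positive integer such that almost every block has at most $\kappa$ entries in $\bigcup_{A\in\mathscr A}A$. Always $\kappa\le k$. If $\bar\gamma=0$, then $\kappa=1$ by (2.2).

## 3. Bounds of type $C_1(1-q)^m$

Throughout this section $0<k\varepsilon\le1/2$, $C$ is an absolute constant, and
$$K=\lceil km\varepsilon/d\rceil .$$
The algorithms are deterministic and depend only on $\mathscr C$, the maps, $m$ and $K$. Our main result is the following.

**Theorem 3.1.** *There is an algorithm returning a set $\hat h$ such that, for all $T$ and $P$,*
$$\Pr\{\operatorname{er}(\hat h)>\varepsilon\}\le (C\kappa^4K^{33})^d\,(1-q)^m,$$
*where $q=k\varepsilon$ if $\gamma_T=0$, and $q=k\varepsilon-3\bar\gamma$ otherwise.*

In the setting of (1.1) we have $\kappa\le2$. The exponential term becomes $(1-2\varepsilon)^m$, and the combinatorial term depends only on $m\varepsilon$ and $d$. We have not tried to optimize the number 33.

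With randomized hypotheses the overlap is subtracted only once, and $\kappa$ disappears.

**Theorem 3.2.** *There is an algorithm returning a randomized hypothesis $\hat g$ such that, for all $T$ and $P$,*
$$\Pr\{\operatorname{er}(\hat g)>\varepsilon\}\le C^d e^{20d\ln^3K}(1-q)^m,\qquad q=k\varepsilon-\gamma_T .$$

For $k=2$ and overlap $\gamma<\varepsilon$, the limiting exponent per example in [11, Theorem 3.2] is at most $\gamma+2(\varepsilon-\gamma)/(1-\gamma)$. Ours is $-\ln(1-\gamma)-\ln\big(1-2(\varepsilon-\gamma)/(1-\gamma)\big)$, which is larger.

We first construct a vote and prove a lemma about it. The proofs of the two theorems follow.

### 3.1. Preliminaries

For a tuple $\bar y=(y_1,\dots,y_t)$, let $\mu_{\bar y}$ be the law of $h(\bar y_J)$, where $J$ is a uniformly random subset of $\{1,\dots,t\}$. This law does not depend on the order of $\bar y$. Given a sample $X_1,\dots,X_n$ and an integer $1\le n_0<n$, its *vote* $\mu$ is the average of $\mu_{\bar y}$ over the tuples
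$$\bar y=(X_{\pi(1)},\dots,X_{\pi(t)}),\qquad n_0\le t<n,\quad \pi\text{ a permutation of }\{1,\dots,n\}. \tag{3.1}$$
It is a finitely supported distribution on $\mathscr C$, determined by the labeled data.

The following quantities are used only in the analysis. Put $a_\mu(z)=\mu\{h:z\in h\Delta T\}$, and define $a_{\bar y}$ from $\mu_{\bar y}$ in the same way. Fix an integer $N\ge4$. Given $\bar y$ and $x$, call an index $j$ *contested* if $a_{\bar y}(s_j(x))\ge1/N$. Let $I(\bar y,x)$ consist of the first $N$ contested indices, or all of them if there are fewer. Set
$$f_{\bar y}(x)=\mu_{\bar y}\{h:\ s_j(x)\in h\Delta T\text{ for some }j\in I(\bar y,x)\}.$$
Then $f_{\bar y}(x)\ge1/N$ if some index is contested, and $f_{\bar y}(x)=0$ otherwise. Let $\bar f$ be the average of $f_{\bar y}$ over the tuples (3.1).

**Lemma 3.3.** *For $\lambda>0$ and $0\le u\le1$,*
$$\Pr\{P\bar f\ge u\}\le\exp\Big(20\lambda d\,\ln N\,\ln\frac n{n_0}\Big)\big(1-(1-e^{-\lambda})u\big)^{n-n_0}.$$

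**Proof.** *Step 1: Leaving one out.* This step is a variant of the argument in [15]. Fix $\bar y=(y_0,\dots,y_t)$, and let $\bar y^{(i)}$ be this tuple with $y_i$ deleted. Put $f_i=f_{\bar y^{(i)}}(y_i)$ and $I_i=I(\bar y^{(i)},y_i)$. We claim that
$$\Sigma:=\sum_{i=0}^tf_i\le20d\ln N. \tag{3.2}$$
We may assume $\Sigma\ge d$. For a uniformly random $J\subset\{0,\dots,t\}$, let $\tau(J)$ be the set of $i$ such that $h(\bar y_J)$ errs at $s_j(y_i)$ for some $j\in I_i$. Consistency gives $\tau(J)\cap J=\emptyset$. Conditioning on $i\notin J$ then gives $\Pr\{i\in\tau(J)\}=f_i/2$.

At most $N\Sigma$ of the sets $I_i$ are nonempty. Hence $\tau(J)$ is determined by a trace of $\mathscr A$ on at most $N^2\Sigma$ fixed points. Summing over the possible values $\tau$ of $\tau(J)$, we get
$$2^{\Sigma/2}\le E\,2^{|\tau(J)|}\le\sum_\tau2^{|\tau|}\Pr\{J\cap\tau=\emptyset\}\le(eN^2\Sigma/d)^d .$$
So $v=\Sigma/d$ satisfies $v\le6\ln N+3\ln(ev)\le6\ln N+v/2+3\ln6$. Thus $v\le12\ln N+6\ln6\le20\ln N$.

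*Step 2: A fixed ordering.* Put $\theta=1-e^{-\lambda}$, and write $f_{\pi,t}$ for the function belonging to the tuple (3.1). Define
$$V_\pi=\sum_{t=n_0}^{n-1}\Big[-\ln(1-\theta Pf_{\pi,t})-\lambda f_{\pi,t}(X_{\pi(t+1)})\Big].$$
Since $e^{-\lambda v}\le1-\theta v$ for $v\in[0,1]$, successive conditioning gives $Ee^{V_\pi}\le1$.

*Step 3: Averaging over orderings.* Let $V$ be the average of $V_\pi$ over all $\pi$. By convexity, $Ee^V\le1$. Group the permutations by the set $\{\pi(1),\dots,\pi(t+1)\}$. Then (3.2) shows that the average of $f_{\pi,t}(X_{\pi(t+1)})$ over $\pi$ is at most $20d\ln N/(t+1)$. Since $v\mapsto-\ln(1-\theta v)$ is convex,
$$V\ge-(n-n_0)\ln(1-\theta P\bar f)-20\lambda d\ln N\ln(n/n_0).$$
Markov's inequality completes the proof. □

**Corollary 3.4.** *Let $K\ge2$, $n\ge2$ and $n_0=\lfloor n/2\rfloor$. With probability at least $1-e^{-2Kd}$,*
$$P(\{a_\mu\ge1/K\}^*)\le384K^3d/n .$$

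**Proof.** Take $N=2K$, $\lambda=1$ and $u=96Kd/n$. We have $n/n_0\le3$ and $n-n_0\ge n/2$, so
$$\Pr\{P\bar f\ge u\}\le e^{22d\ln(2K)-nu/4}\le e^{-2Kd}.$$
(If $u>1$, the event is empty.) If $a_\mu(z)\ge2/N$, then $a_{\bar y}(z)\ge1/N$ for at least a fraction $1/N$ of the tuples (3.1). Hence $\bar f\ge N^{-2}$ on $\{a_\mu\ge1/K\}^*$, and this set has measure at most $N^2P\bar f$. □

We also need the classical estimate with a long ghost sample [10,17], in the following form.

**Proposition 3.5.** *Let $Q$ be a distribution and let $0\le\nu<R\le n$ be integers. Suppose a countable class $\mathscr B$ has at most $\Pi/2$ traces on almost every $Q$-sample of size $2n$. For $0\le u\le1$, the probability that some $B\in\mathscr B$ with $Q(B)\ge u$ contains none of $\nu$ independent points drawn from $Q$ is at most $\Pi(1-u+R/n)^\nu$.*

**Proof.** Draw $n$ further points. A binomial variable with mean at least $nu$ is at least $\lfloor nu\rfloor$ with probability at least $1/2$ [9]. So, given the event in question, with probability at least $1/2$ some trace on the $n+\nu$ points has more than $nu-1$ elements and avoids the first $\nu$ positions. Permute the points at random. A fixed trace of that size avoids the first $\nu$ positions with probability at most
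$$\Big(\frac{n+\nu-nu+1}{n+\nu}\Big)^\nu\le(1-u+R/n)^\nu .$$
Now sum over the traces. □

### 3.2. Proofs of the theorems

For $0\le q\le1/2$ we have $(1-q)^m\ge e^{-2mq}$. Taking $C\ge e^8$ therefore makes both theorems trivial when $mq<4d$. In particular, if $km\varepsilon<4d$ the algorithms may return any concept. From now on assume $mq\ge4d$, so that $4\le K<m$.

Put $m_0=\lceil m/K\rceil$. Then $2\le m_0<m/2$, $k\varepsilon/K\le d/m$ and $m_0q\le2d$. For $m-2m_0\le M\le m$ it follows that
$$(1-q+3d/m)^M\le e^{6d}(1-q)^{m-2m_0}\le e^{14d}(1-q)^m. \tag{3.3}$$

**Proof** (of Theorem 3.1). *Step 1: The algorithm.* Split the data into two pilot samples of size $m_0$ and a main sample of size $M=m-2m_0$. Both votes below use $n_0=\lfloor m_0/2\rfloor$.

1. Let $\mu_1$ be the vote of the first pilot. Let $h_1$ be the pointwise majority under $\mu_1$, with ties decided by the first concept of $\mathscr C$.
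2. Let $\mathscr C'$ be the class of concepts consistent with every main example on whose block $h_1$ makes a mistake. Let $\mu_2$ be the vote of the second pilot, formed in the class $\mathscr C'$.
3. Let $h_0$ be the first concept consistent with the main sample. The output $\hat h$ reverses the label of $h_0$ at $z$ if $h_1$ disagrees with $h_0$ at $z$ and the concepts disagreeing with $h_0$ at $z$ have $\mu_2$-weight greater than $1-1/K$. Elsewhere $\hat h$ agrees with $h_0$.

Put $A_0=h_0\Delta T$, $D_1=h_1\Delta T$ and $D_2=\{a_{\mu_2}\ge1/K\}$. The error set $F=\hat h\Delta T$ is the disjoint union of
$$F_1=A_0\cap(D_1\cup D_2),\qquad F_2=(D_1\setminus A_0)\cap\{a_{\mu_2}>1-1/K\}.$$

*Step 2: Reduction to two concepts.* By averaging over $\mu_2$, some concept of $\mathscr C'$ has an error set $A_1$ with $P(F_2\cap A_1)\ge(1-1/K)P(F_2)$. Let $B=F_1\cup(F_2\cap A_1)$. Then
$$B\subset F\cap(A_0\cup A_1),\qquad P(B)\ge(1-1/K)P(F).$$
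By (2.2), $\omega(B)\le3\bar\gamma$.

If $\gamma_T=0$, then in fact $\omega(B)\le\omega(F)=0$. Since $\mathscr A$ is countable, it suffices to check that any two points $z,z'\in F$, possibly equal, lie in a common member of $\mathscr A$.

- If both lie in $F_1$, take $A_0$.
- If both lie in $D_1$, then $a_{\mu_1}\ge1/2$ at both. If one inequality is strict, some concept in the support of $\mu_1$ errs at both. Otherwise the tie-breaking concept does.
- In the remaining case, say $z\in D_2$ and $z'\in F_2$. Then $a_{\mu_2}(z)+a_{\mu_2}(z')>1$, so some concept in the support of $\mu_2$ errs at both.

In either case of the theorem, (2.1) now gives
$$P(F)>\varepsilon\quad\Longrightarrow\quad P(B^*)\ge q-d/m. \tag{3.4}$$
Let $G_1=D_1^*$ and $G_2=D_2^*\setminus G_1$. Since $B\setminus D_1\subset A_0\cap D_2$,
$$B^*\subset\big[G_1\cap(A_0\cup A_1)^*\big]\cup\big[G_2\cap A_0^*\big]. \tag{3.5}$$
By the choice of $h_0$ and $\mathscr C'$, neither bracketed set contains a main example.

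*Step 3: The two regions are small.* Let $\sigma_i=P(G_i)$, and let $\nu_i$ be the number of main examples in $G_i$. Put
$$\sigma=384K^4d/m,\qquad R=3m\sigma=1152K^4d,$$
and let $\mathcal G$ be the event that $\sigma_1,\sigma_2\le\sigma$ and $\nu_1,\nu_2<R$.

Since $D_1\subset\{a_{\mu_1}\ge1/K\}$, Corollary 3.4 gives $\Pr\{\sigma_1>\sigma\}\le e^{-2Kd}$. The class $\mathscr C'$ contains $T$ and is independent of the second pilot. Conditioning on the first pilot and the main sample therefore gives the same bound for $\sigma_2$.

Let $\mathcal F$ be generated by both pilots and by the indices and values of the main examples in $G_1$. The set $G_2$ is determined by $\mathcal F$. Given $\mathcal F$, the other $M-\nu_1$ main examples are i.i.d. with law $P(\cdot\mid X\setminus G_1)$. Thus $\nu_1$ is binomial with parameters $(M,\sigma_1)$ given the pilots, and $\nu_2$ is binomial with parameters $(M-\nu_1,\sigma_2/(1-\sigma_1))$ given $\mathcal F$. If $\sigma_1=1$, then $\nu_2=0$.

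It follows that $E[2^{\nu_i}\mathbf 1_{\{\sigma_i\le\sigma\}}]\le(1+\sigma)^M$ for $i=1,2$. For $i=2$, bound the expectation given $\mathcal F$ by $(1+\sigma/(1-\sigma_1))^{M-\nu_1}$ and then average over $\nu_1$. Since $2^{-R}e^{m\sigma}\le e^{-2Kd}$, Markov's inequality yields
$$\Pr(\mathcal G^c)\le4e^{-2Kd}\le4(1-q)^m. \tag{3.6}$$

*Step 4: Testing the regions in turn.* Let $\mathcal E_i(u)$ be the event that some set $G_i\cap(A\cup A')^*$, with $A,A'\in\mathscr A$, has measure at least $u$ and contains no main example. Put
$$n=R^2/d,\qquad\zeta=R/n=d/R,\qquad\Pi=2(2e\kappa n/d)^{2d}.$$
Almost surely, $2n$ blocks have at most $2\kappa n$ entries in $\bigcup_{A\in\mathscr A}A$. The sets $(A\cup A')^*$ therefore have at most $\Pi/2$ traces on $2n$ examples. We claim that, for $u,v\ge0$ with $u+v\le1$,
$$\Pr\big(\mathcal E_1(u)\cap\mathcal E_2(v)\cap\mathcal G\big)\le\Pi^2(1-u-v+d/m)^M. \tag{3.7}$$

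Condition on both pilots. We may assume $u\le\sigma_1\le\sigma$ and $v\le1-\sigma_1$, since otherwise the event is empty. Define the nonnegative numbers
$$w_1=1-\frac{u-\zeta\sigma}{\sigma_1},\qquad w_2=1-\frac{v-\zeta\sigma}{1-\sigma_1}.$$
If a denominator vanishes, set the corresponding $w_i$ equal to 1; its exponent below is then almost surely zero.

When $0<v\le\sigma_2\le\sigma$, Proposition 3.5 with $Q=P(\cdot\mid G_2)$ gives
$$\begin{aligned}
\Pr\big(\mathcal E_2(v),\ \nu_2<R\mid\mathcal F\big)&\le\Pi\,E\big[(1-v/\sigma_2+\zeta)^{\nu_2}\mid\mathcal F\big]\\
&=\Pi\Big(1-\frac{v-\zeta\sigma_2}{1-\sigma_1}\Big)^{M-\nu_1}\le\Pi w_2^{M-\nu_1}.
\end{aligned}$$
The resulting bound is trivially true when $v=0$ or $v>\sigma_2$. It depends on the main sample only through $\nu_1$.

The event $\mathcal E_1(u)$ belongs to $\mathcal F$. For $\nu_1<R$, Proposition 3.5 with $Q=P(\cdot\mid G_1)$ gives $\Pr(\mathcal E_1(u)\mid\nu_1)\le\Pi w_1^{\nu_1}$. Given the pilots, the probability in (3.7) is thus at most
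$$\Pi^2E\big[w_1^{\nu_1}w_2^{M-\nu_1}\big]=\Pi^2\big(\sigma_1w_1+(1-\sigma_1)w_2\big)^M\le\Pi^2(1-u-v+2\zeta\sigma)^M .$$
Since $2\zeta\sigma\le d/m$, the claim follows.

*Step 5: Collecting the estimates.* Suppose $P(F)>\varepsilon$, and let $u',v'$ be the measures of the bracketed sets in (3.5). By (3.4), $u'+v'\ge q-d/m$. Put
$$q'=q-2d/m,\qquad u=\min\{q',(d/m)\lfloor mu'/d\rfloor\},\qquad v=q'-u .$$
Then $u\le u'$ and $0\le v\le v'$, so $\mathcal E_1(u)\cap\mathcal E_2(v)$ occurs. There are at most $K$ possible values of $u$. By (3.6), (3.7) and (3.3),
$$\Pr\{P(F)>\varepsilon\}\le(K\Pi^2e^{14d}+4)(1-q)^m .$$
As $\Pi^2=4(2e\cdot1152^2\kappa K^8)^{4d}$, the theorem follows. □

**Proof** (of Theorem 3.2). Let $\mu$ be the vote of the whole sample with $n_0=m_0$. Return
$$\hat g(z)=\phi\big(\mu\{h:z\in h\}\big),\qquad\phi(v)=\min\Big\{1,\frac{(v-1/K)_+}{1-2/K}\Big\}.$$
Since $\phi(1-v)=1-\phi(v)$, we have $|\hat g-\mathbf 1_T|=\phi(a_\mu)$.

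Take $N=K$. For all $\bar y$ and $x$,
$$\sum_{j=1}^k\big(a_{\bar y}(s_j(x))-1/K\big)_+\le f_{\bar y}(x)+\int\big(Z^{h\Delta T}(x)-1\big)_+\,d\mu_{\bar y}(h). \tag{3.8}$$
Indeed, if more than $K$ indices are contested, the left side is at most $\int Z^{h\Delta T}(x)\,d\mu_{\bar y}(h)-1$. Otherwise it is at most the $\mu_{\bar y}$-mean of the number $Y$ of errors at indices in $I(\bar y,x)$, and $Y\le\mathbf 1_{\{Y\ge1\}}+(Z^{h\Delta T}(x)-1)_+$.

Average (3.8) over the tuples (3.1) and integrate over $x$. Measure preservation and convexity give
$$(1-2/K)\,k\operatorname{er}(\hat g)\le k\int(a_\mu-1/K)_+\,dP\le P\bar f+\gamma_T. \tag{3.9}$$
So $\operatorname{er}(\hat g)>\varepsilon$ implies $P\bar f\ge q-2d/m$. By Lemma 3.3 with $\lambda=\ln K$, this has probability at most
$$e^{20d\ln^3K}(1-q+3d/m)^{m-m_0}.$$
Now apply (3.3). □

## 4. Lower bounds

In this section an algorithm may use internal randomness and may return a randomized hypothesis.

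### 4.1. Case 1: No overlap

The first result shows that the polynomial factor in Theorem 3.1 is necessary. It uses paths in trees, as Li, Long and Srinivasan [13] did for the expected error.

**Theorem 4.1.** *Fix $k,d\ge1$, $L>0$ and $\eta>0$. There are a finite space, $k$ maps and a class of VC dimension at most $d$ with the following property. For every large $m$ there is an invariant $P$ with $\bar\gamma=0$ such that every algorithm, even one that knows $P$, has a target for which its output $g$ satisfies*
$$\Pr\Big\{\operatorname{er}(g)>\frac L{km}\Big\}\ge e^{-L}\sum_{j=0}^{d-1}\frac{L^j}{j!}-\eta .$$

**Proof.** *Step 1: Construction.* Let $0<\lambda<1$ and $r=\lceil\lambda^{-2}\rceil$. Take $d$ complete $b$-ary trees of depth $r$, and let $V$ be the set of their non-root vertices. Put $X=(V\times\mathbb Z_k)\cup\{o\}$, with $s_j(v,i)=(v,i+j-1)$ and $s_j(o)=o$. Each point $(v,i)$ has mass $\lambda/(km)$, and $o$ has the remaining mass.

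A concept chooses a root-to-leaf path in each tree and consists of the points $(v,0)$ with $v\in V$ on these paths. Two points from the same tree are never shattered, so the VC dimension is at most $d$. Each block has at most one entry in $V\times\{0\}$, so $\bar\gamma=0$.

Choose $T$ uniformly. Call $v$ *seen* if some example lies in $\{v\}\times\mathbb Z_k$. In tree $\ell$, the *tail* is the part of the target path strictly below its lowest seen vertex, or below the root if none is seen. Let $H_\ell$ be its number of vertices. For integers $0\le t_\ell\le r$,
$$\Pr\{H_\ell\ge t_\ell\text{ for all }\ell\}=\Big(1-\frac\lambda m\sum_\ell t_\ell\Big)^m .$$
As $m\to\infty$, the $H_\ell$ thus converge jointly in law to $\min\{r,\lfloor\xi_\ell/\lambda\rfloor\}$, where the $\xi_\ell$ are independent standard exponential variables.

*Step 2: The tails cannot be guessed.* Let $W=\{v:g(v,0)>\lambda\}$. If $\operatorname{er}(g)\le L/(km)$, then $|W|\le w:=dr+L/\lambda^2$.

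Fix $\ell$ and $1\le t\le r$. Condition on the unlabeled sample, the internal randomness, and the whole target except the last $t$ vertices of path $\ell$. The $b^t$ continuations are equally likely. All those with $H_\ell=t$ produce the same labels, and hence the same $W$. Each vertex lies on at most $b^{t-1}$ continuations. So the probability that $H_\ell=t$, $|W|\le w$ and $W$ meets tail $\ell$ is at most $w/b$.

If $W$ meets no tail, then $km\operatorname{er}(g)\ge(1-\lambda)\lambda\sum_\ell H_\ell$. Consequently
$$\Pr\Big\{\operatorname{er}(g)>\frac L{km}\Big\}\ge\Pr\Big\{(1-\lambda)\lambda\sum_\ell H_\ell>L\Big\}-\frac{drw}b .$$
Choose $\lambda$ small, then $b$ large, then $m$ large. The right side then exceeds $\Pr\{\sum_\ell\xi_\ell>L\}-\eta$, which is the stated quantity. Some fixed target attains at least this average. □

Let $m^*(\varepsilon,\delta)$ be the least $m$ with the following property: for every class of VC dimension at most $d$ and every choice of $k$ maps, some algorithm fails with probability at most $\delta$ for all targets and all invariant $P$ with $\bar\gamma=0$.

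**Corollary 4.2.** *Let $d\ge2$, $0<\delta\le1/2$ and $\Lambda=\ln(1/\delta)$. There is an absolute constant $C'$ such that, whenever $k\varepsilon\le1/2$,*
$$k\varepsilon\,m^*(\varepsilon,\delta)\le\Lambda+C'd\ln(2+\Lambda/d).$$
*Moreover,*
$$\liminf_{\varepsilon\to0}\,k\varepsilon\,m^*(\varepsilon,\delta)\ge\Lambda+\tfrac14d\ln(2+\Lambda/d).$$

**Proof.** Write $km\varepsilon=\Lambda+dy$ with $y\ge0$. Then $K\le(1+\Lambda/d)(1+y)$ and $\kappa=1$. The bound of Theorem 3.1 is at most $\delta$ if
$$\ln C+33\ln(1+\Lambda/d)+33\ln(1+y)\le y .$$
This holds once $y$ exceeds a fixed multiple of $\ln(2+\Lambda/d)$, which proves the upper bound.

For the lower bound, define $L_0$ by $e^{-L_0}\sum_{j<d}L_0^j/j!=\delta$. For $L<L_0$ and small $\varepsilon$, Theorem 4.1 shows that $\lfloor L/(k\varepsilon)\rfloor$ examples do not suffice. Nor do fewer, since an algorithm may ignore examples. So the lower limit is at least $L_0$.

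Clearly $L_0\ge\Lambda$. Also $L_0\ge d-1$, because a Poisson variable with mean $d-1$ has median $d-1$. By the binomial theorem,
$$e^{L_0-\Lambda}=\sum_{j<d}\frac{L_0^j}{j!}\ge\Big(1+\frac{L_0}{d-1}\Big)^{d-1}\ge\max\{2,1+\Lambda/d\}^{d-1}\ge(2+\Lambda/d)^{d/4}.\qquad\square$$

**Remark 4.3.** Theorem 3.1 cannot hold for every consistent algorithm, for the usual coupon-collecting reason (compare [4]). Take one tree of depth 1 in the construction above, add the empty concept as target, and give each point $(v,i)$ mass $2\varepsilon$. Keep $L=km\varepsilon$ fixed. As $m\to\infty$, the probability that some consistent concept has error $2\varepsilon$ tends to $1-(1-e^{-2L})^b$, which is close to 1 for large $b$.

### 4.2. Case 2: Bounded overlap

The exponential term of Theorem 3.2 is optimal. The proof modifies the rare-point argument of Blumer et al. [5] so that randomized predictions do not help.

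**Theorem 4.4.** *Let $k\ge2$, $m\ge1$, $0<k\varepsilon\le1/4$ and $0\le\gamma\le(k-1)\varepsilon$. There are a finite space, $k$ maps and a class of VC dimension 1 such that, for every algorithm, some target and some invariant $P$ with $\bar\gamma\le\gamma$ satisfy*
$$\Pr\{\operatorname{er}(g)>\varepsilon\}\ge\tfrac14(1-k\varepsilon+\gamma)^m .$$

**Proof.** Let $b$ be a large even integer. For $1\le i\le b$, take a point $o_i$ fixed by all the maps and a cycle $\{i\}\times\mathbb Z_k$ on which they act by shifts. The concepts are $T_i=\{o_i,(i,0)\}$. Put
$$\beta=\frac{\gamma}{(k-1)(1+2/(b\varepsilon))},\qquad q=k\varepsilon-(k-1)\beta\in[\varepsilon,1/4].$$
Let $Q_i$ give mass $\beta$ to $o_i$ and mass $\varepsilon-\beta$ to each point of cycle $i$. Its total mass is $q$. Define
$$P_0=\frac1{bq}\sum_iQ_i,\qquad P_i=(1-q)P_0+Q_i .$$
Only the fixed points contribute to overlap. So under $P_i$ we have $\bar\gamma\le(k-1)\beta(1+2/(bq))\le\gamma$.

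Fix an unlabeled sample and the internal randomness. Let $g$ be the output when all labels are 0, and put $y_i=\int_{T_i}g\,dQ_i\in[0,\varepsilon]$. Since $(1-q)/q\ge3$, the error of $g$ for the pair $(P_i,T_i)$ is at least
$$\varepsilon-y_i+\frac3b\Big(\varepsilon-y_i+\sum_{j\ne i}y_j\Big).$$
For the $b/2$ indices with the smallest $y_i$, the sum is at least $by_i/2$, and the error exceeds $\varepsilon$. For all but at most $m$ indices, $T_i$ does give the label 0 to every entry of every sampled block.

Since $P_i^m\ge(1-q)^mP_0^m$, the failure probability averaged over $i$ is at least $(1/2-m/b)(1-q)^m$. Finally, $q\to k\varepsilon-\gamma$ as $b\to\infty$. □

## 5. Relaxing measure preservation

Suppose only that, for a known $\rho\ge1$ and all measurable $B$,
$$\sum_{j=1}^kP(s_j^{-1}B)\ge\rho P(B). \tag{5.1}$$
As in [11, Section 5], this holds if the maps preserve a distribution $Q$ with $0<c_1\le dP/dQ\le c_2$. In that case one can take $\rho=1+(k-1)c_1/c_2$.

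**Theorem 5.1.** *Under (5.1), Theorems 3.1 and 3.2 hold with $\rho$ in place of $k$ in the definitions of $K$ and $q$ and in the condition $k\varepsilon\le1/2$.*

**Proof.** Section 3.1 does not use measure preservation. Section 3.2 uses it only in (3.4) and (3.9). For (3.4), replace (2.1) by $P(B^*)\ge\rho P(B)-\omega(B)$. For (3.9), use $\sum_jP(\psi\circ s_j)\ge\rho P\psi$, which follows from (5.1) for every measurable $\psi\ge0$. □

## 6. Open problems and conclusions

Without overlap, the worst-case cost of learning from blocks of $k$ labels is governed by $km\varepsilon$. As $\varepsilon\to0$, this quantity must be $\ln(1/\delta)$ plus a term of order $d\ln(2+\ln(1/\delta)/d)$, and that amount suffices. With overlap $\gamma$ and randomized hypotheses, the optimal exponential term is $(1-k\varepsilon+\gamma)^m$.

Several questions remain. The best degree of the polynomial factor lies between $d-1$ and $33d$. Our lower bound on it requires $\varepsilon$ to be small in terms of $km\varepsilon$, so a smaller factor may be possible at fixed $\varepsilon$. With overlap, we do not know whether $\ln^3K$ in Theorem 3.2 can be replaced by $\ln K$, or whether the same bound can be attained by a set. Our votes average over all subsamples, and we have not addressed their computational cost. Finally, we have treated only targets that belong to the class. A second-order theory for the setting of [11, Section 4], where consistency is not assumed, remains to be developed.
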